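# THE ASSIGNMENT PROBLEM WITH MONGE COSTS ON A LINE OR A CIRCLE IN LINEAR EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

Given destinations $T=\{1,\dots,N\}$, sources $S=\{1,\dots,M\}$ with $M\ge N$, and a cost for every pair, the assignment problem asks for an injective map $Q:T\to S$ of least total cost. Karp and Li [15] solved it in $O(M)$ steps when the points are listed in order along a line or a circle and the cost is distance. We show that, with randomization, the same bound follows from the Monge inequality
$$c(i,j)+c(i',j')\le c(i,j')+c(i',j)\qquad(i<i',\ j<j').\tag{1}$$
There are two cases.

* *Linear.* The cost of $(i,j)$ is $c(i,j)$, where $c$ is any real $N\times M$ array satisfying (1).
* *Circular.* The array $c$ is defined on $\mathbb Z\times\mathbb Z$, satisfies (1), and has $c(i+N,j+M)=c(i,j)$. The cost of $(i,j)\in T\times S$ is $\bar c(i,j)=\min_{t\in\mathbb Z}c(i+tN,j)$, and we assume that this minimum is attained with $|t|\le1$.

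**In both cases, if an entry of $c$ can be evaluated in one step, an optimal assignment can be found in $O(M)$ expected steps** (Theorem 10). The answer is always exact, and the expectation is over the algorithm's own coin tosses. The result covers convex functions of the displacement between sorted points, together with an arbitrary charge for using each source (Corollary 1). The bound is optimal: when $N<M$, the arrays $c(i,j)=p_j$ already require every column to be read.

The closest earlier work is that of Aggarwal, Bar-Noy, Khuller, Kravets and Schieber [1]. They obtained $O(N\log M)$ steps for Monge arrays that are also bitonic, a property that source charges can destroy. For general Monge arrays, the best published bound we know is the $O(N(M-N+1))$ of ordinary dynamic programming. For costs $|x-y|^p$ on a line, optimal matchings of all cardinalities can be found in $O(M\log M)$ steps when $p=1$ [5], and in $O(pM\log^2M)$ steps for positive integers $p$ [3]. Gouvine [10] treats convex costs with multiplicities in $O(NM\log M)$ steps. On the circle, Delon, Salomon and Sobolevski [7] treat Monge costs in $O(M\log M)$ steps when $N=M$.

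Our method alternates two reductions. Rounding shrinks the part of the problem that involves no choice of sources, and sampling shrinks the part that does. The central point is that a sample yields the exact solution of a problem with slightly wrong demands, and the demands can then be corrected cheaply. Borrowed tools are credited where they are used.

## 1. The linear case

As in [15], we think of moving desks. The recursion requires a wider class of problems. An *instance* $I$ consists of $d$ rows and $m$ columns of $c$, renumbered in order. Row $i$ demands an integer number $b_i\ge1$ of desks. Column $j$ is of one of two kinds:

* *fixed*: it holds $a_j\ge1$ desks, all of which must be shipped, and we set $o_j=0$;
* *optional*: it holds one desk, which need not be shipped, and we set $a_j=0$ and $o_j=1$.

Write
$$n=\sum b_i,\qquad u=\sum o_j,\qquad r=n-\sum a_j,\qquad e=u-r.$$
Thus $r$ optional columns must be used and $e$ left unused. The instance is feasible when $r,e\ge0$. Let $h$ be the number of rows plus the number of fixed columns. The *size* of $I$ is $h+u=d+m$. A *plan* is a nonnegative integer matrix of shipments meeting these requirements. In the original problem every $b_i$ is $1$ and every column is optional.

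To break ties we add $\varepsilon j$ to column $j$ of the original array, where $\varepsilon>0$ is infinitesimal. In other words, costs are pairs compared lexicographically. This preserves (1) and makes the entries of each row distinct.

We use the following theorem of [2]. In a $p\times q$ Monge array, the first minimum of every row can be found in $O(p+q)$ steps in all, and its position is nondecreasing in the row. The same holds for columns.

### The case $e=0$

Here the amount shipped from each column is known. We treat any prescribed amounts, since the resulting formula is needed later.

Number the units of demand $1,\dots,n$ in row order, and let $\rho(k)$ be the row of unit $k$. Let $U_j$ be the amount that a plan ships from columns $1,\dots,j$. The plan is *ordered* if column $j$ serves the units $U_{j-1}<k\le U_j$. Put
$$D_j(k)=c(\rho(k),j)-c(\rho(k),j+1),\qquad F_j(t)=\sum_{k=1}^tD_j(k).$$
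By (1), $D_j$ is nondecreasing, so $F_j$ is convex. The following is a form of Hoffman's rule [13].

**Theorem 1:** Among plans with given $U$, the ordered plan is cheapest. Its cost is $C+\sum_{j=1}^{m-1}F_j(U_j)$, where $C$ does not depend on $U$.

**Proof:** Let $Y_j$ be the set of units served by columns $1,\dots,j$. By telescoping, the cost is
$$\sum_kc(\rho(k),m)+\sum_{j<m}\ \sum_{k\in Y_j}D_j(k).$$
Since $|Y_j|=U_j$, each inner sum is least when $Y_j=\{1,\dots,U_j\}$. □

### The case $e>0$

The statements below also allow $e=0$ unless it is excluded. Write $U_j=A_j+Z_j$, where $A_j=a_1+\dots+a_j$. By Theorem 1, solving $I$ means finding integers $Z_j$ that minimize
$$\Phi(Z)=\sum_{j=1}^{m-1}F_j(A_j+Z_j)$$
subject to
$$Z_0=0,\qquad Z_m=r,\qquad 0\le Z_j-Z_{j-1}\le o_j.\tag{2}$$
An ordered plan has $O(d+m)$ nonzero shipments, which can be listed from $Z$ by merging.

For a positive integer $K$, define the *rounded instance* $I^K$ as follows. Divide the units of demand into consecutive blocks of $K$, the last possibly shorter. Move each block to the row of its first unit. Do the same with the desks in fixed columns, and delete emptied rows and columns. When comparing $I$ with $I^K$ we retain the emptied columns, with $a_j=o_j=0$, so that the two instances share the constraints (2). Rounding leaves $n,u,r,e$ unchanged and does not increase the size. Moreover
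$$I^1=I,\qquad (I^K)^{2K}=I^{2K},\qquad h(I^K)\le2\lceil n/K\rceil .$$

The next theorem is a proximity result in the manner of [11]. Its bound does not depend on the size of the instance.

**Theorem 2:** If $Z'$ is optimal for $I^K$, then $I$ has an optimal $Z$ with $|Z_j-Z'_j|\le K$ for all $j$.

**Proof:** Use primes for the data of $I^K$. Then $A_j\le A'_j<A_j+K$, and $D'_j(k)=D_j(k')$ for some $k'$ with $k-K<k'\le k$. Choose an optimal $Z$ minimizing $\sum_j|Z_j-Z'_j|$.

Suppose $\max_j(Z_j-Z'_j)>K$, and let $J$ be the set of indices attaining this maximum. If exactly one of $j-1,j$ lies in $J$, then the increments of $Z$ and $Z'$ at $j$ differ. Passing to $Z-1_J$ and $Z'+1_J$ exchanges these two increments. Hence both new vectors satisfy (2), and
$$0\le\Phi'(Z'+1_J)-\Phi'(Z')=\sum_{j\in J}D'_j(A'_j+Z'_j+1)\le\sum_{j\in J}D_j(A_j+Z_j)=\Phi(Z)-\Phi(Z-1_J).$$
So $Z-1_J$ is optimal and closer to $Z'$, a contradiction.

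If $\max_j(Z'_j-Z_j)>K$, let $J$ attain this maximum instead. Then
$$\Phi(Z+1_J)-\Phi(Z)=\sum_{j\in J}D_j(A_j+Z_j+1)\le\sum_{j\in J}D'_j(A'_j+Z'_j)=\Phi'(Z')-\Phi'(Z'-1_J)\le0,$$
which gives the same contradiction. □

Given prices $\varphi_i$ on the rows, define the *gain* of column $j$ by
$$\gamma_j=\max_i\,(\varphi_i-c(i,j)).$$
A row attaining this maximum is *best* for $j$. Since $c(i,j)-\varphi_i$ is Monge, all gains and least best rows can be found in linear time by [2].

We call $\varphi$ a *certificate* for a plan if every shipment goes to a row that is best for its column, every used optional column has $\gamma_j\ge0$, and every unused optional column has $\gamma_j\le0$. By duality and integrality of the transportation problem, a plan is optimal exactly when it has a certificate.

**Theorem 3:** An optimal ordered plan has a componentwise least certificate if $r\ge1$, and a greatest certificate if $e\ge1$. Each can be computed from the plan in $O(d+m)$ steps.

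**Proof:** Let $\alpha_i$ and $\omega_i$ be the first and last columns serving row $i$. The condition on best rows is equivalent to
$$c(i+1,\alpha_{i+1})-c(i,\alpha_{i+1})\le\varphi_{i+1}-\varphi_i\le c(i+1,\omega_i)-c(i,\omega_i)\quad\text{for all } i<d.\tag{3}$$
Necessity is immediate. Conversely, suppose $j$ serves $i$. Then $j\le\omega_k$ for $k\ge i$, and $j\ge\alpha_{k+1}$ for $k<i$. By (1) and (3), $\varphi_k-c(k,j)$ is nondecreasing up to $k=i$ and nonincreasing afterwards. So $i$ is best for $j$.

The remaining conditions are the lower bounds $\varphi_i\ge c(i,j)$ for optional $j$ serving $i$, and the upper bounds
$$\varphi_i\le\min\{c(i,j): j\text{ optional and unused}\}.$$
The latter are computed by [2].

If $r\ge1$, start from the lower bounds, with $-\infty$ where there is none. Raise the prices as (3) requires, in one sweep in each direction. Because the system is solvable, this computes longest paths and gives the least solution of (3) and the lower bounds. That solution lies below every certificate, so it also meets the upper bounds. If $e\ge1$, start from the upper bounds and lower the prices in the same way. □

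We next record a substitution property of the kind found by Shapley [16]. Regard a column as having an interval of permitted total shipments: $[a_j,a_j]$ if it is fixed, $[0,1]$ if it is optional, and $[0,0]$ if it has been deleted. In this theorem demands may be zero.

**Theorem 4:** Let $I,I'$ be feasible instances on the same rows and columns, with demands $b_i\le b'_i$. Suppose their intervals $[\lambda_j,\mu_j]$ and $[\lambda'_j,\mu'_j]$ satisfy $\lambda'_j\le\lambda_j$ and $\mu'_j\le\mu_j$. If a column is optional in both and is used by an optimal plan for $I$, then it is used by every optimal plan for $I'$.

**Proof:** Suppose optimal plans $f,f'$ violate this at column $j$. View $f-f'$ as a flow, with positive entries directed from columns to rows and negative entries from rows to columns. Column $j$ has positive net outflow, and no row has negative net outflow. So a directed path leads from $j$ to a column $j'$ that ships less under $f$ than under $f'$.

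Let $\chi$ be the signed incidence matrix of this path. The inequalities on the intervals show that $f-\chi$ is a plan for $I$ and that $f'+\chi$ is a plan for $I'$. Optimality of $f$ and $f'$ forces $\chi$ to have cost zero. But the coefficient of $\varepsilon$ in its cost is the difference of the original indices of $j$ and $j'$, which is nonzero. □

Taking $I'=I$ shows that all optimal plans use the same set $B(I)$ of optional columns.

### The case of small $r$ or small $e$

From now on,
$$w=2^8,\qquad\delta=2^{-16},$$
and $R$ is a random set containing each optional column independently with probability $1/w$. For a set $P$ of optional columns, let $I[P]$ be $I$ with the other optional columns deleted. Let $I\langle P\rangle$ be $I$ with the other optional columns made fixed.

The following theorem applies the sampling argument of [6, 14], in the form given in [9].

**Theorem 5:**

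(i) Let $r\ge1$, and let $R_0$ be any set of $r$ optional columns, chosen before $R$. Put $P=R_0\cup R$ and
$$L=\{j\text{ optional}: j\in B(I[P\cup\{j\}])\}.$$
Then every optimal plan for $I[L]$ is optimal for $I$, and $\mathbb E|L|\le(w+1)r$. The set $L$ can be computed in $O(d+m)$ steps from an optimal ordered plan for $I[P]$.

(ii) Let $e\ge1$, and let $R_0$ be any set of $e$ optional columns, chosen before $R$. Put $P=R_0\cup R$ and
$$L=\{j\text{ optional}: j\notin B(I\langle P\cup\{j\}\rangle)\}.$$
Then every optimal plan for $I\langle L\rangle$ is optimal for $I$, and $\mathbb E|L|\le(w+1)e$. The set $L$ can be computed in $O(d+m)$ steps from an optimal ordered plan for $I\langle P\rangle$.

**Proof:** (i) The choice of $R_0$ makes $I[P]$ feasible. Theorem 4 gives $B(I)\subseteq L$, which proves the first claim.

For $j\notin R_0$, the event $j\in L$ is independent of the event $j\in R$. Both occur exactly when $j\in B(I[P])$. Thus $\Pr(j\in L)=w\Pr(j\in B(I[P]))$. Summing over $j$ gives $\mathbb E|L\setminus R_0|\le wr$.

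Finally, $L\cap P=B(I[P])$. A column $j\notin P$ lies outside $L$ exactly when the given plan stays optimal after $j$ is added as an unused optional column. This happens exactly when some certificate for the plan has $\gamma_j\le0$. Gains are nondecreasing in $\varphi$, so it suffices to test the least certificate.

(ii) The instance $I\langle P\rangle$ is feasible and leaves exactly $e$ optional columns unused. By Theorem 4, every optional column outside $L$ belongs to $B(I)$. The expectation is bounded as in (i), counting unused columns. Within $P$, the set $L$ consists of the unused columns. A column $j\notin P$ lies outside $L$ exactly when the given plan stays optimal after $j$ is made optional. This happens exactly when the greatest certificate has $\gamma_j\ge0$. □

### The general case

We now let a sample stand for all the optional columns, as in the selection algorithm of Floyd and Rivest [8]. Let $\hat I$ have the same rows as $I$, with demands $\lceil b_i/w\rceil$. Its fixed columns hold $\lfloor a_j/w\rfloor$ desks, and are deleted if this number is zero. Its optional columns are those of $R$.

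**Theorem 6:** There is an absolute constant $0<\kappa\le1/32$ with the following property. Let $I$ have size at most the integer $s$, with $h\le\kappa s$ and $e>\delta s$. With probability at least $1/2$, both of the following hold.

(i) $|R|\le2s/w$, and $\hat I$ is feasible with $e(\hat I)\ge1$.

(ii) From any optimal ordered plan for $\hat I$, one can compute in $O(s)$ steps integer demands $b'_i\ge0$ with $\sum_i|b'_i-b_i|\le\delta s$, together with the set $B(I')$. Here $I'$ is $I$ with demands $b'$.

**Proof:** Let $q=d$ be the number of rows. Divide the optional columns into consecutive, possibly empty, intervals $J_1,\dots,J_q$. For each $i$, let $V_i$ consist of some number of the columns of $J_i$ that are cheapest in row $i$. Call $(V_1,\dots,V_q)$ a *pattern*. The family of patterns does not depend on $R$. We first show that, with probability at least $1/2$,
$$\sum_i\Big|\,|V_i|-w|V_i\cap R|\,\Big|\le\delta s/2\quad\text{for every pattern}.\tag{4}$$

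A pattern is determined by the $2q$ numbers $|V_i|$ and $|J_i\setminus V_i|$, whose sum is $u\le s$. We use only $q\le3\kappa s$. The number of ways to choose a pattern and signs $\sigma_i=\pm1$ is therefore at most
$$2^q\binom{s+2q}{2q}\le\exp(\eta s),$$
where $\eta$ depends only on $\kappa$ and tends to $0$ with $\kappa$.

For one such choice, $\sum_i\sigma_i(|V_i|-w|V_i\cap R|)$ is a sum of at most $s$ independent variables. Each has mean zero and lies in an interval of length $w$. By Hoeffding's inequality [12], such a sum exceeds $t>0$ with probability at most $\exp(-2t^2/(sw^2))$. Take $t=\delta s/2$, and choose $\kappa\le1/32$ so small that
$$\eta\le\frac{\delta^2}{4w^2},\qquad w\kappa\le\frac\delta2,\qquad\exp\Big(-\frac{\delta^2}{4w^2\kappa}\Big)\le\frac12 .$$
Since $1\le h\le\kappa s$, the probability that (4) fails is at most $\exp(-\delta^2s/(4w^2))\le1/2$.

Assume (4). The pattern in which $V_1$ contains all optional columns gives $\big|u-w|R|\big|\le\delta s/2$. Hence $|R|\le2s/w$, and
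$$w|R|\ge r+e-\delta s/2>r+wh.$$
Since $0\le r(\hat I)\le r/w+h$, this proves (i).

Let $\hat f$ be an optimal ordered plan for $\hat I$, and let $\varphi$ be its greatest certificate. For every column $j$ of $I$, compute the gain $\gamma_j$ and the least best row $\beta_0(j)$. For optional $j$, let $j'$ be the last column of $B(\hat I)$ with $j'\le j$. Define $\beta(j)$ as the larger of $\beta_0(j)$ and the row that $j'$ serves in $\hat f$. If there is no such $j'$, put $\beta(j)=\beta_0(j)$.

The function $\beta$ is nondecreasing and agrees with $\hat f$ on $B(\hat I)$. Also, $\beta(j)$ is best for $j$. Indeed, if a row $i'>i=\beta_0(j)$ is best for $j'\le j$, then (1) gives
$$(\varphi_{i'}-c(i',j))-(\varphi_i-c(i,j))\ge(\varphi_{i'}-c(i',j'))-(\varphi_i-c(i,j'))\ge0 .$$

Put
$$V=B(\hat I)\cup\{j\text{ optional}:\gamma_j>0\}.$$
Then $V\cap R=B(\hat I)$. Form a plan as follows. Each $j\in V$ serves $\beta(j)$. Each fixed column ships $w$ times its shipments in $\hat f$, and sends its remaining desks, fewer than $w$, to $\beta_0(j)$. Let $b'_i$ be the amount received by row $i$. The prices $\varphi$ are a certificate for this plan in $I'$, so $B(I')=V$.

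Let $J_i=\beta^{-1}(i)$ and $V_i=V\cap J_i$. We have $c(i,j)\le\varphi_i$ on $V_i$ and $c(i,j)\ge\varphi_i$ on $J_i\setminus V_i$. As the entries of a row are distinct, $(V_i)$ is a pattern.

By construction, $b'_i-w\lceil b_i/w\rceil$ equals $|V_i|-w|V_i\cap R|$ plus the number of remaining desks sent to $i$. Those desks and the rounding of the demands contribute at most $wh$ in all. So (4) gives
$$\sum_i|b'_i-b_i|\le\delta s/2+wh\le\delta s.\qquad\square$$

## 2. The circular case

An instance now selects $d$ rows from $T$ and $m$ columns from $S$, and its plans are priced by $\bar c$. We keep all translates of the selected rows and columns, renumbered so that $c(i+d,j+m)=c(i,j)$. A column and its translates carry the same multiple of $\varepsilon$. For $1\le j\le m$, every row has a cheapest translate in $(-d,2d]$.

Number the units of demand by all the integers, with $\rho(k+n)=\rho(k)+d$. Define $D_j$ as before, and define $F_j$ on $\mathbb Z$ by $F_j(0)=0$ and $F_j(t)-F_j(t-1)=D_j(t)$. Replace $\Phi$ and (2) by
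$$\Phi(Z)=\sum_{j=1}^mF_j(A_j+Z_j),$$
$$|Z_0|\le n,\qquad Z_m=Z_0+r,\qquad0\le Z_j-Z_{j-1}\le o_j.\tag{5}$$
The ordered plan of $Z$ lets column $j$ serve the units $U_{j-1}<k\le U_j$, where $U_j=A_j+Z_j$, and is repeated periodically. The new variable $Z_0$ corresponds to the height $h$ of [15] and the shift parameter of [7].

**Theorem 7:** If $Z$ minimizes $\Phi$ subject to (5), then its ordered plan is optimal and makes every shipment to a cheapest translate of the receiving row.

**Proof:** Consider maps $\pi$ from units to columns with $\pi(k+n)=\pi(k)+m$. Give $\pi$ the cost $\sum_{k=1}^nc(\rho(k),\pi(k))$. This is at least the $\bar c$-cost of the shipments it represents, with equality exactly when it uses only cheapest translates. Put
$$Y_j=\{k:\pi(k)\le j\},\qquad U_j=|\{k>0:k\in Y_j\}|-|\{k\le0:k\notin Y_j\}|.$$
Then $U_j-U_{j-1}$ is the amount shipped by column $j$. For a constant $C$, the cost of $\pi$ is
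$$C+\sum_{j=1}^m\Big(\sum_{k>0,\ k\in Y_j}D_j(k)-\sum_{k\le0,\ k\notin Y_j}D_j(k)\Big).\tag{6}$$
To see this, move unit $k$ from column $j+1$ to column $j$, where $1\le j\le m$, and move its translates likewise. Both the cost and (6) change by $D_j(k)$. Such moves and their inverses connect all periodic maps.

Because $D_j$ is nondecreasing, the $j$th term of (6) is at least $F_j(U_j)$. Equality holds when $Y_j=(-\infty,U_j]$. Thus the ordered map with the same $U$ costs $C+\Phi(U-A)$, which is no more than the cost of $\pi$.

Now represent an optimal plan by cheapest translates in $(-d,2d]$. Then $Y_0$ contains every $k\le-n$ and no $k>n$, so $|U_0|\le n$. Hence the minimum of $C+\Phi$ subject to (5) is at most the optimal cost. It is also at least the optimal cost, by the first observation of the proof. Both claims follow. □

**Theorem 8:** Theorems 2–6 hold in the circular case.

**Proof:** For Theorem 2, round one period and repeat the result periodically. The inequalities for $A'_j$ and $D'_j$ still hold. The set $J$ contains $0$ exactly when it contains $m$, so the equation in (5) is preserved. The modified values at index $0$ lie between $Z_0$ and $Z'_0$, so the bound in (5) is preserved too. The rest of the proof is unchanged, with sums over $1\le j\le m$.

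Extend prices periodically and take gains over all rows $i\in\mathbb Z$. These are the gains for $\bar c$, and they are attained in $(-d,2d]$. Thus [2] applies to the $3d\times m$ array on these rows. It yields the gains, the least best rows in this range, and the upper bounds of Theorem 3.

By Theorem 7, a shipment of an optimal ordered plan goes to a best row for $\bar c$ exactly when it goes to a best row in $\mathbb Z$. So the proof of Theorem 3 applies, with (3) imposed for all $i$. These constraints form a cycle. A simple path in a cycle runs in one direction, so two circuits in each direction compute the longest or shortest paths.

The proofs of Theorems 4 and 5 use only the transportation problem, the tie-breaking rule and Theorem 3. They apply to $\bar c$.

In Theorem 6, use the $q=3d\le3\kappa s$ rows in $(-d,2d]$ to define patterns and $\beta$. By (5), columns $1,\dots,m$ of an ordered plan serve only such rows. Obtain $b'_i$ by adding the amounts sent to the three translates of row $i$. The final estimate then follows from (4) and the triangle inequality. □

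## 3. Computational complexity

A step is an evaluation of $c$; an addition, subtraction or comparison of costs; an ordinary operation on integers of $O(\log M)$ bits; or a fair coin toss. Instances store the original indices of their rows and columns. Solutions are returned as ordered plans, described by $U$.

We first show how to undo rounding. The device of storing a convex function by its sorted slopes is standard; see, for example, [4].

**Theorem 9:** Let $I$ be a linear or circular instance of size at most $s$, and let $K$ be a power of $2$. An optimal solution of $I^K$ can be turned into one of $I$ in $O(s\log^3(2K))$ steps.

**Proof:** We pass from $I^{2\Delta}$ to $I^\Delta$ for $\Delta=K/2,K/4,\dots,1$. The two instances coincide if $\Delta\ge n$, so suppose $\Delta<n$. Let $Z'$ solve $I^{2\Delta}$, and let $A,D,F,\Phi$ refer to $I^\Delta$. By Theorem 2 we may restrict each $Z_j$ to the window $|Z_j-Z'_j|\le2\Delta$. On the line we also impose $0\le Z_j\le r$ and put $F_m=0$.

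In $I^\Delta$, every row except possibly the last one of a period has demand at least $\Delta$. Thus $D_j(A_j+z)$ has $O(1)$ constant pieces as $z$ runs through the $j$th window. Since $A_j+Z'_j$ is nondecreasing in $j$, one scan of the rows finds all these pieces.

Fix $Z_0$. Let $W_0$ equal $0$ at $Z_0$ and $+\infty$ elsewhere. Within the $j$th window define
$$W_j(z)=F_j(A_j+z)+\min\{W_{j-1}(z),\,W_{j-1}(z-o_j)\},$$
and put $W_j=+\infty$ outside it. Each $W_j$ is convex and is finite on an interval of integers. Store the left end of this interval and the sorted list of successive differences of $W_j$. Use a balanced tree that permits adding a constant to a range of entries.

The three operations in the recurrence act on the list as follows.

* If $o_j=1$, taking the minimum inserts a zero. Before inserting it, record a minimizer of $W_{j-1}$.
* Restricting to the window deletes entries at the ends. There are no more deletions than insertions overall.
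* Adding $F_j$ requires $O(1)$ range additions.

The list has $O(\Delta)$ entries, so the whole pass takes $O(s\log(2\Delta))$ steps. Recover $Z$ backwards from $Z_m=Z_0+r$. If $o_j=1$, take for $Z_{j-1}$ whichever of $Z_j-1$ and $Z_j$ is nearer the recorded minimizer. Otherwise take $Z_{j-1}=Z_j$. On the line $Z_0=0$, and this completes the passage to $I^\Delta$.

On the circle, let $\Psi(z)$ be the least value of $\Phi(Z)-\Phi(Z')$ within the windows when $Z_0=z$. It is finite for every $z$ in the window at $0$ with $|z|\le n$, because a translate of $Z'$ is feasible.

The function $\Psi$ is convex. Indeed, average optimal vectors for $z-1$ and $z+1$, and round the average down and up. This gives two feasible vectors for $z$, whose total cost is no larger by convexity of the $F_j$.

One pass evaluates $\Psi(z)$. The products of a slope and an integer of size $O(\Delta)$ that occur take $O(\log(2\Delta))$ additions each. Binary search therefore minimizes $\Psi$ in $O(s\log^2(2\Delta))$ steps. Summing over $\Delta$ proves the theorem. □

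We now describe the recursive algorithm $\mathrm{SOLVE}(I,s)$. Here $s$ is a power of $16$ that bounds the size of $I$. No operation below increases the total number of desks held by the columns, so $n\le M$ in every feasible instance that arises.

If $s<4/\kappa$, round $I$ using the least power of $2$ that is at least $M$. A single row remains, and it takes the $r$ cheapest optional desks. On the circle, send each desk to a cheapest translate in $(-d,2d]$. Then $U_0$ is the number sent beyond row $d$ minus the number sent before row $1$, as in the proof of Theorem 7. Finish by Theorem 9.

Now let $s\ge4/\kappa$, and let $K\ge1$ be the least power of $2$ with $K\ge4M/(\kappa s)$. Rounding any of our instances by $K$ gives $h\le2M/K+2\le\kappa s$. We use two procedures for instances of size at most $s$.

**Procedure A** ($u\le s/32$). Round by $K$, which gives an instance of size at most $s/16$. Solve it by $\mathrm{SOLVE}(\cdot,s/16)$ and apply Theorem 9.

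**Procedure B** ($r\le\delta s$ or $e\le\delta s$). Suppose $r\le\delta s$. If $r=0$, delete the optional columns and use Procedure A. Otherwise repeat the following trial until it succeeds.

> Draw $P$ as in Theorem 5(i), and fail if $|P|>s/32$. Solve $I[P]$ by Procedure A. Compute $L$, and fail if $|L|>s/32$.

After a success, solve $I[L]$ by Procedure A. If instead $e\le\delta s$, proceed in the same way with Theorem 5(ii), fixing columns rather than deleting them.

Both $\mathbb E|P|$ and $\mathbb E|L|$ are at most $257\cdot2^{-16}s$. By Markov's inequality, a trial succeeds with probability at least $1/2$. Procedure B therefore makes at most three recursive calls in expectation.

The body of $\mathrm{SOLVE}(I,s)$ is as follows.

1. Put $H=I^K$, with demands $b$. If $e\le\delta s$, solve $H$ by Procedure B and go to step 5.
2. Draw the sample instance $\hat H$ of Theorem 6. If condition (i) holds, solve $\hat H$ by $\mathrm{SOLVE}(\hat H,s/16)$ and construct $b'$ and $V$ as in that proof. Repeat with fresh samples until (i) holds and $\sum|b'_i-b_i|\le\delta s$.
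3. Let $H^+$ be $H$ with demands $b_i^+=\max(b_i,b'_i)$. Make the columns of $V$ fixed, and solve the resulting instance by Procedure B. This gives $B(H^+)$.
4. Solve $H[B(H^+)]$ by Procedure B. This solves $H$.
5. Pass from $H$ to $I$ by Theorem 9.

**Theorem 10:** In the linear and circular cases defined in the opening paragraph, with entries of $c$ evaluable in one step, this algorithm finds an optimal assignment in $O(M)$ expected steps.

**Proof:** Procedures A and B are correct by Theorems 5 and 9. In step 2, the size of $\hat H$ is at most $\kappa s+2s/w\le s/16$. The construction of Theorem 6 yields $V=B(H')$, where $H'$ is $H$ with demands $b'$, whether or not (4) holds.

The instance $H^+$ is feasible because $\sum(b_i^+-b_i)\le\delta s<e$. Since $b'\le b^+$ and $b\le b^+$, Theorem 4 gives
$$V\subseteq B(H^+),\qquad B(H)\subseteq B(H^+).$$
So neither the fixing in step 3 nor the deletion in step 4 changes the optimal cost. The instance solved in step 3 has $r=\sum(b_i^+-b'_i)\le\delta s$. The instance solved in step 4 has $e=\sum(b_i^+-b_i)\le\delta s$. Procedure B applies to both, and the answer is optimal.

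Start with $s_0$ equal to the least power of $16$ that is at least $2M$. Calls at depth $t$ have parameter $s_t=s_0/16^t$. At that depth $K=O(16^t)$, so each use of Theorem 9 costs $O(s_t(t+1)^3)$ steps. The same bound covers the terminal calls, where $s_t$ is bounded and $\log M=O(t+1)$.

By Theorem 6, step 2 makes at most two trials in expectation. Steps 3 and 4 each make at most three recursive calls in expectation. The total is at most eight, and it is at most three if step 1 skips to step 5.

Let $\tau_t$ be the supremum of the expected number of steps over calls at depth $t$. Whether a call is made depends only on earlier coin tosses, and each call uses fresh ones. Hence
$$\tau_t\le8\tau_{t+1}+O\big(s_t(t+1)^3\big),$$
and so
$$\tau_0=O\Big(M\sum_{t\ge0}2^{-t}(t+1)^3\Big)=O(M).\qquad\square$$

**Corollary 1:** Let destinations $x_1\le\dots\le x_N$ and sources $y_1\le\dots\le y_M$ be given in order, with arbitrary real charges $p_j$. Let $g:\mathbb R\to\mathbb R$ be convex and evaluable in one step. An optimal assignment for the cost $g(y_j-x_i)+p_j$ can be found in $O(M)$ expected steps. The same holds for coordinates in $[0,X)$ on a circle of length $X$, with each desk taking the cheaper direction, provided $g$ has a minimum at $0$.

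**Proof:** Convexity gives (1), and the charges cancel in that inequality. On the circle put $x_{i+N}=x_i+X$, $y_{j+M}=y_j+X$ and $p_{j+M}=p_j$. For $i\in T$ and $j\in S$ we have $|y_j-x_i|<X$. Since $g$ is monotone on each side of $0$, the minimum of $g(y_j-x_i-tX)$ is attained with $|t|\le1$. Apply Theorem 10. □

Taking $g(z)=|z|$ and $p_j=0$ gives the two problems of Karp and Li. Their algorithm is deterministic and has a small constant. Ours is randomized, its constants are large, and we have not proved a deterministic linear bound for general Monge costs.

Finally, repeating rows or columns preserves our hypotheses. Problems with integer supplies and demands can therefore be solved in expected time proportional to the total supply. We do not obtain a bound independent of these multiplicities.
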